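# Minimum Weight Packing of Arborescences with Matroid Constraints: A Short Proof by Base Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szigeti and Tanigawa showed that a reachability-based matroid-restricted packing of arborescences of minimum weight can be found in polynomial time, when the restricting matroid is a direct sum of matroids on the sets of arcs entering the vertices. We give a short proof of their theorem. One count matroid for each strongly connected component does all the work: matroid intersection selects the arcs, and base exchanges in the same matroid distribute them among the arborescences. The proof uses no earlier theorem on packing arborescences.

## 1 Introduction

Let $D=(V+s,A)$ be a digraph with a root vertex $s$. Parallel arcs are allowed. Loops and arcs entering $s$ lie in no arborescence, so we assume that there are none. We write $\partial(v)$ for the set of arcs entering $v$, and $R$ for the set of *root arcs*, those with tail $s$. For $v\in V$, let $R(v)$ be the set of root arcs that begin a directed path from $s$ to $v$. An *$s$-arborescence* is a subtree of $D$, not necessarily spanning, that contains $s$ and is directed away from $s$. A *packing* is a collection of any number of arc-disjoint $s$-arborescences. Its weight is the total weight of its arcs.

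Given matroids $\mathcal M_1=(R,r_1)$ and $\mathcal M_2=(A,r_2)$, we call a packing

- *$\mathcal M_1$-reachability-based* if, for every $v\in V$, the first arcs of the $s$–$v$ paths in the arborescences containing $v$ form a base of $R(v)$ in $\mathcal M_1$;
- *$\mathcal M_2$-restricted* if its arc set is independent in $\mathcal M_2$.

Matroids are given by independence oracles. Cs. Király and Szigeti [11] introduced packings with both properties and solved the unweighted problem. We reprove the solution of the weighted problem, due to Szigeti and Tanigawa [18, Theorem 4.8] (see also [12]).

**Theorem 1.1.** *Let $D=(V+s,A)$, $\mathcal M_1$ and $\mathcal M_2$ be as above, where $\mathcal M_2$ is the direct sum of matroids $\mathcal M_v$ on $\partial(v)$, $v\in V$. Let $c:A\to\mathbb R$. In polynomial time one can find an $\mathcal M_1$-reachability-based $\mathcal M_2$-restricted packing of minimum weight, or decide that no such packing exists.*

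The proof in [18] normalizes the instance, translates the cut condition of [11] into a condition on bi-sets, and builds a matroid from a submodular bi-set function. Matroid intersection then gives an optimal arc set, which is decomposed by the algorithm of [11].

The simplest approach that we know is that of Hörsch and Szigeti [8], formulated for mixed hypergraphs and without $\mathcal M_2$. They remove a strongly connected component and solve the rest recursively. From that solution they build an auxiliary instance for the component and verify a cut condition for it. The auxiliary instance is *matroid-based*: every vertex must receive a base of one and the same matroid. It is solved using the packing theorem of Durand de Gevigney, Nguyen and Szigeti [2] and the matroid intersection model of [12]. A polyhedral treatment, which relies on bi-sets and on a packing theorem of Gao and Yang [6], appears in [7].

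Our proof needs no packing theorem, cut condition, bi-set or auxiliary digraph. It rests on two observations. First, an arc $uv$ entering a component can be labelled with the whole set $R(u)$. This gives a matroid that does not depend on any decision made in other components. Second, the statement "$v$ lies in the arborescence starting with $e$" can be made an element of the same matroid, which we call a *token*. Adding an arc to an arborescence is then the exchange of that arc for a token. A fundamental circuit with the fewest arcs shows that such an exchange is always available (Lemma 3.3). This one lemma takes the place of both the reduction to the matroid-based case and the packing theorem for that case.

Several ingredients come from earlier work. Working component by component follows [8], and before it [6, 14] and the atoms of Bérczi and Frank [1]. Our count function adapts that of Katoh and Tanigawa [10], in the form used in [18, Section 3]. Trading an arc for a copy of a root is the induction step in [2] and also occurs in [10]. Our extremal circuit plays the role of the minimal tight sets of Lovász [13] and of [2]. The independence test is a variant of those in [9, 10, 18].

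Section 2 recalls three textbook results on matroids, and Section 3 contains the proof. For matroid terminology see [15].

## 2 Matroids from Submodular Functions

Let $E$ be a finite set and $b:2^E\to\mathbb Z$ a monotone submodular function. Call $H\subseteq E$ *dense* if $H\neq\emptyset$ and $|H|>b(H)$. The following construction is due to Edmonds and Rota [5] (see also [3]). We include its standard proof.

**Lemma 2.1.** *The minimal dense sets are the circuits of a matroid on $E$. Thus a set is independent in this matroid if and only if it has no dense subset.*

*Proof.* Let $Q_1\ne Q_2$ be minimal dense sets and $x\in Q_1\cap Q_2$. By minimality $Q_1\cap Q_2$ is not dense. Hence the nonempty set $Q=(Q_1\cup Q_2)-x$ satisfies
$$b(Q)\le b(Q_1)+b(Q_2)-b(Q_1\cap Q_2)\le |Q_1|+|Q_2|-2-|Q_1\cap Q_2|<|Q|.$$
So $Q$ is dense, which proves the circuit elimination axiom. □

Recall that if $I$ is independent and $I+t$ is dependent in a matroid, then $I+t$ contains a unique circuit $Q$. It contains $t$, and $I-a+t$ is independent for every $a\in Q-t$.

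The next two results are needed only for the running time.

**Theorem 2.2** (Edmonds [4]; see [17, Chapter 41]). *Given two matroids on a common ground set, real weights on the elements and an integer $p$, one can find in polynomial time a common independent set of size $p$ of minimum weight, or decide that none exists.*

**Theorem 2.3** (Rado [16]). *Let $(\Gamma(x))_{x\in I}$ be a finite family of subsets of a matroid with rank function $\rho$. The family has an independent system of distinct representatives if and only if $|H|\le\rho\big(\bigcup_{x\in H}\Gamma(x)\big)$ for all $H\subseteq I$.*

The existence of such representatives can be tested by Theorem 2.2 with $p=|I|$. The ground set consists of the pairs $(x,y)$ with $y\in\Gamma(x)$. One matroid allows at most one pair for each $x$, and the other treats $(x,y)$ as a parallel copy of $y$.

## 3 Minimum Weight Packing

### 3.1 The matroid of a component

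By a *component* we mean the vertex set of a strongly connected component of $D-s$. Fix a component $C$. All $v\in C$ have the same set $R(v)$, which we denote by $R(C)$. Put $k=r_1(R(C))$, and let $A_C$ be the set of arcs with head in $C$.

A *token* is a pair $(v,e)\in C\times R(C)$, and its *head* is $v$. Let $E$ consist of the arcs of $A_C$ and all tokens. Each $x\in E$ has a set of *ends* $U(x)\subseteq C$ and a set of *labels* $L(x)\subseteq R(C)$:

| element $x$ | $U(x)$ | $L(x)$ |
|---|---|---|
| arc $uv$ with $u\in C$ | $\{u,v\}$ | $\emptyset$ |
| arc $uv$ with $u\in V\setminus C$ | $\{v\}$ | $R(u)$ |
| root arc $e=sv$ | $\{v\}$ | $\{e\}$ |
| token $(v,e)$ | $\{v\}$ | $\{e\}$ |

For $H\subseteq E$, let $U(H)$ and $L(H)$ be the unions of these sets over $x\in H$, and define
$$b(H):=k\,(|U(H)|-1)+r_1(L(H)).$$
Both $|U(H)|$ and $r_1(L(H))$ are monotone submodular functions of $H$, so $b$ is too. Let $\mathcal N_C$ be the matroid on $E$ given by Lemma 2.1. Note that
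$$b(H)\le k|C|\qquad(H\subseteq E).\tag{1}$$
Call $I\subseteq E$ *regular* if it is independent in $\mathcal N_C$ and every vertex of $C$ is the head of exactly $k$ elements of $I$.

**Theorem 3.1.** *A set $B\subseteq A$ is the arc set of an $\mathcal M_1$-reachability-based packing if and only if $B\cap A_C$ is regular for every component $C$.*

Necessity is a direct count.

**Lemma 3.2.** *If $B$ is the arc set of an $\mathcal M_1$-reachability-based packing, then $B\cap A_C$ is regular.*

*Proof.* Each vertex of $C$ lies in exactly $k$ of the arborescences, so it is the head of exactly $k$ arcs of $B$.

Let $\emptyset\ne H\subseteq B\cap A_C$, put $X=U(H)$, and pick $v\in X$. On each of the $k$ paths from $s$ to $v$ in the packing, mark the first arc with head in $X$. If a marked arc $a$ belongs to $H$, then its tail is outside $C$, since otherwise the tail would be in $X$. Thus the root arc of its path belongs to $L(a)$. The $k$ root arcs are independent, so at most $r_1(L(H))$ of the $k$ marked arcs belong to $H$.

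Exactly $k|X|$ arcs of $B$ have their head in $X$, and they include the marked arcs and the arcs of $H$. Therefore $|H|\le k|X|-\big(k-r_1(L(H))\big)=b(H)$. □

### 3.2 Decomposition by base exchange

We write $\operatorname{cl}$ for closure in $\mathcal M_1$. In the next lemma, $S(v)$ should be read as the set of arborescences that already contain $v$, each named by its root arc. Similarly, $S(a)$ is the set of arborescences that have reached the arc $a$.

**Lemma 3.3.** *Let $I\subseteq E$ be regular and contain at least one arc. For $v\in C$, put $S(v)=\{e:(v,e)\in I\}$. For each $u\in V\setminus C$ that is the tail of an arc of $A_C$, let $S(u)$ be any base of $R(u)$. For $a\in A_C$, put $S(a)=\{a\}$ if $a$ is a root arc, and $S(a)=S(u)$ if $a$ has tail $u\in V$.*

*Then there are an arc $a\in I$, with head $w$, and an element $e\in S(a)\setminus S(w)$ such that $I-a+(w,e)$ is regular.*

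*Proof.* By definition, every $a\in A_C$ satisfies $S(a)\subseteq R(C)$ and
$$L(a)\subseteq\operatorname{cl}(S(a)),\qquad\text{and}\qquad S(a)\subseteq L(a)\ \text{ if the tail of $a$ is outside $C$}.\tag{2}$$

Call a token $(v,e)$ *new* if $e\notin\operatorname{cl}(S(v))$. New tokens are not in $I$. They exist, because the head $v$ of an arc of $I$ has $|S(v)|<k$. Since $|I|=k|C|$, (1) shows that $I+t$ is dependent for every new token $t$.

Choose a new token $t=(v,e_0)$ for which the circuit $Q$ in $I+t$ contains the fewest arcs. Define
$$F=\operatorname{cl}(S(v)),\qquad Z=\{w\in U(Q):S(w)\subseteq F\},$$
and let $H$ be the set of elements of $Q-t$ with head in $Z$. Note that $v\in Z$.

*Step 1: some arc $a\in H$ has $S(a)\not\subseteq F$.* Each vertex of $U(Q)\setminus Z$ is the head of at most $k$ elements of $Q-t$, and $|Q|-1\ge b(Q)$. Hence
$$|H|\ \ge\ b(Q)-k\,|U(Q)\setminus Z|\ =\ k(|Z|-1)+r_1(L(Q)).\tag{3}$$
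Suppose that $S(a)\subseteq F$ for all arcs $a\in H$. Then $U(H)\subseteq Z$ by the definition of $Z$. Also $L(H)\subseteq F$: for arcs this follows from (2), and for tokens from the definition of $Z$. As $L(H)\subseteq L(Q)$ and $e_0\in L(Q)\setminus F$, we get $r_1(L(Q))>r_1(L(H))$. Now (3) gives
$$|H|>k(|Z|-1)+r_1(L(H))\ge\max\{0,b(H)\}.$$
So $H$ is a dense subset of $I$, a contradiction.

Take such an arc $a$, let $w\in Z$ be its head, and pick $e\in S(a)\setminus F$. Since $\operatorname{cl}(S(w))\subseteq F$, the token $t'=(w,e)$ is new.

*Step 2: the circuit in $I+t'$ contains $a$.* The set $Q'=Q-t+t'$ satisfies
$$|Q'|=|Q|,\qquad U(Q')\subseteq U(Q),\qquad L(Q')\subseteq L(Q)+e.$$
If $e\in L(Q)$, then $b(Q')\le b(Q)$, so $Q'$ is dense.

If $e\notin L(Q)$, then by (2) the tail $u$ of $a$ lies in $C$. Thus $u\in U(Q)$ and $(u,e)\in I\setminus Q$. The set $Q'+(u,e)$ has $|Q|+1$ elements, and its $b$-value is at most $b(Q)+1$, so it is dense.

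In both cases $I+t'$ has a dense subset with the same arcs as $Q$, and this subset contains the unique circuit in $I+t'$. By the choice of $t$, that circuit contains all the arcs of $Q$, including $a$.

It follows that $I-a+t'$ is independent. It is regular because $a$ and $t'$ have the same head. □

*Proof of Theorem 3.1.* Necessity is Lemma 3.2. For sufficiency we grow, for each $e\in R$, an $s$-arborescence $T_e$ that uses no root arc other than $e$. Initially each $T_e$ is the single vertex $s$. At any moment, let
$$S(v)=\{e\in R: T_e\text{ contains }v\}.$$
We treat the components in topological order. Treating $C$ will add exactly the arcs of $B\cap A_C$ to the arborescences, and will make $S(v)$ a base of $R(v)$ for all $v\in C$.

When we reach $C$, we have $S(v)=\emptyset$ for $v\in C$. By induction, $S(u)$ is a base of $R(u)$ for every $u$ in an earlier component. Start with $I=B\cap A_C$. While $I$ contains an arc, take $a$, $w$ and $e$ as in Lemma 3.3, and
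$$\text{replace } I \text{ by } I-a+(w,e),\qquad\text{add } a \text{ and } w \text{ to } T_e.$$
Throughout, $I$ is regular, and for $v\in C$ the token $(v,e)$ is in $I$ exactly when $T_e$ contains $v$. So the present sets $S(v)$ agree with those of the lemma.

Since $e\in S(a)$, either $a=e$, or $a$ is a non-root arc whose tail is in $T_e$. Since $e\notin S(w)$, the vertex $w$ was not in $T_e$. Hence $T_e$ remains an $s$-arborescence with no root arc other than $e$. Each arc of $B\cap A_C$ leaves $I$ once, and so is placed in exactly one arborescence.

At the end $I$ consists of tokens, so $|S(v)|=k$ for all $v\in C$. If $k>0$, the independence of $I$ gives
$$k\le b(\{v\}\times S(v))=r_1(S(v)).$$
Thus $S(v)$ is a base of $R(C)=R(v)$, and this is trivial if $k=0$.

Once all components are treated, the arborescences $T_e$ that have an arc form a packing with arc set $B$. Every path from $s$ in $T_e$ begins with $e$, so the packing is $\mathcal M_1$-reachability-based. □

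### 3.3 Algorithmic aspects

Note that $k\le|A|$ and $|E|\le|A|+|V||A|$. The sets $U(x)$ and $L(x)$ are found by graph search.

**Lemma 3.4.** *Independence in $\mathcal N_C$ can be tested in polynomial time.*

*Proof.* Let $\rho$ be the rank function of the direct sum of $\mathcal M_1$ and the free matroid on $C\times\{1,\dots,k\}$. For $z\in C$ and $x\in E$, put
$$\Gamma_z(x)=L(x)\cup\big((U(x)-z)\times\{1,\dots,k\}\big).$$
For $H\subseteq E$, the value $\rho\big(\bigcup_{x\in H}\Gamma_z(x)\big)$ equals $b(H)$ if $z\in U(H)$, and $b(H)+k$ otherwise. If $H\neq\emptyset$, its minimum over $z\in C$ is therefore $b(H)$.

By Theorem 2.3, $I$ is independent if and only if, for every $z\in C$, the family $(\Gamma_z(x))_{x\in I}$ has an independent system of distinct representatives. This takes $|C|$ matroid intersection computations. □

*Proof of Theorem 1.1.* For a component $C$, with $k=r_1(R(C))$, let $\mathcal M_C$ be the direct sum over $v\in C$ of the matroids $\mathcal M_v$, each truncated to rank at most $k$. A subset of $A_C$ is regular and independent in $\mathcal M_2$ if and only if it is a common independent set of $\mathcal M_C$ and $\mathcal N_C|A_C$ of size $k|C|$.

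The sets $A_C$ partition $A$, and $\mathcal M_2$ is the direct sum of its restrictions to them. By Theorem 3.1, the arc sets of the required packings are exactly the unions $\bigcup_C B_C$, where each $B_C$ is such a common independent set. Using Theorem 2.2 and Lemma 3.4, we find a $B_C$ of minimum weight for each $C$. If some component has none, there is no packing. Otherwise $B=\bigcup_C B_C$ is the arc set of an optimal packing.

We decompose $B$ by the procedure in the proof of Theorem 3.1, which makes $|B|$ exchanges. Each exchange is found by trying the at most $|A|^2$ pairs $(a,e)$ with the test of Lemma 3.4. The total running time is polynomial. □

**Remark.** The argument also recovers the reduction to a single matroid intersection problem [18, Theorem 4.1], with no normalization of $D$. The arc sets of the $\mathcal M_1$-reachability-based $\mathcal M_2$-restricted packings are exactly the common independent sets of size $\sum_{v\in V}r_1(R(v))$ of the matroids $\bigoplus_C\mathcal M_C$ and $\bigoplus_C(\mathcal N_C|A_C)$.
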